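# Truthful Spectrum Auctions With a Differentially Private Price: Beyond 1 − 1/e of the Best Single-Price Revenue

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study prior-free auctions of $c$ channels under unit-disk interference, where $c$ is part of the input. The DEAR mechanism of Zhu, Li, Wu, Shin and Chen publishes a differentially private price and is approximately truthful. Up to a logarithmic additive loss, it earns one seventh of the optimal single-price revenue $OPT$.

We give a polynomial-time, universally truthful mechanism with an $\epsilon$-differentially private price. For $\epsilon\le1$, its expected revenue is at least $0.633\,OPT-O(1/\epsilon)$. The factor exceeds $1-1/e$, which to our knowledge was the best known even without privacy or incentive constraints. We also show that the worst-case factor cannot approach 1 unless NP = RP. It can be made arbitrarily close to 1 if the benchmark keeps a small guard distance. The same is true in expectation if the locations are independent and have log-Lipschitz densities.

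**Keywords:** Spectrum Auction, Differential Privacy, Unit Disk Graph, Approximation Algorithm

## 1. INTRODUCTION

A spectrum owner can lease one channel to many users, provided that they are far apart. An auction must therefore both find a good price and pack the buyers into the channels. Since the price is computed from commercially sensitive bids, it should also reveal little about any one of them.

Zhu et al. [1] addressed these requirements with DEAR. When its parameter is set so that the price is $\epsilon$-differentially private, DEAR is $2\epsilon$-truthful and has expected revenue at least
$$\frac{OPT}{7}-\frac6\epsilon\ln\Big(e+\frac{\epsilon\,OPT\,|\mathbb P|}{2}\Big),\tag{1}$$
where $\mathbb P$ is the set of possible bids.

At a fixed price, the packing problem is to find a largest $c$-colorable induced subgraph of a unit disk graph. For constant $c$, shifting gives an approximation scheme. For unrestricted $c$, the standard methods treat the problem as maximum coverage and stop at $1-1/e\approx0.6321$. We pass this value by using geometry to refill places that randomized rounding leaves empty.

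We call the mechanism SPARE (**S**trategy-proof **P**rivate **A**uction with **RE**filling). Our contributions are as follows.

- **Revenue, truthfulness and privacy.** For fixed $\delta,\eta\in(0,1/4]$, SPARE runs in polynomial time, is universally truthful, and has an $\epsilon$-differentially private price. Its expected revenue is at least
$$(1-4\delta)\max\{0.6339\,OPT,\ OPT_\eta\}-\frac{20+4\ln(1/\delta)}{\min\{\epsilon,\delta\}}.$$
Here $OPT_\eta$ is the optimum when the interference range grows from $2$ to $2+\eta$. The additive loss does not depend on $OPT$, $\mathbb P$, $c$ or the number of bidders.
- **Noisy locations.** Suppose that the locations are independent and their densities have a fixed log-Lipschitz constant. Then SPARE earns a $1-6\delta$ fraction of the expected value of $OPT$ itself, with the same additive loss.
- **Budgets.** The first result extends to multi-channel demands with verifiable budgets, with the additive loss multiplied by $c$.
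- **Lower bounds.** Unless NP = RP, there is no worst-case approximation scheme, even without privacy. Among mechanisms selling at one private price, our additive loss has the optimal order when $\epsilon\le\delta\le1/100$.

Taking $\delta=1/3000$ gives the bound in the abstract. For $\epsilon\le1/20$, taking $\delta=1/20$ gives $OPT/2-32/\epsilon$, which exceeds (1) whenever (1) is positive.

As in the privacy proof of [1], the protected output is the price, not the list of winners. The exponent of our running time is a large function of $\delta$ and $\eta$, so the results are theoretical.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 presents and analyzes SPARE. Section 5 treats budgets, Section 6 proves the lower bounds, and Section 7 concludes.

## 2. RELATED WORK

McSherry and Talwar [2] introduced differential privacy into mechanism design. DEAR [1] applies their exponential mechanism to spectrum and is the closest work to ours. Other private spectrum auctions include DIARY [3], the double auction of Chen et al. [4], and the strategy-proof auctions of Zhu and Shin [5], which use known valuation distributions. We know of no published improvement of the factor $1/7$ in the prior-free model of [1].

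Without privacy, shifting [6, 7] nearly optimizes one channel. Filling the channels greedily then gives $1-1/e-\delta$, by the usual coverage analysis. Sun et al. [8] report a factor of $1-1/e$ for non-private auctions, using priors for revenue. Feige and Vondrák [9] passed $1-1/e$ for configuration linear programs of other allocation problems. Da Fonseca and Dutta [10] combine shifted tilings with such programs to minimize the number of colors. Comparison with a slightly larger distance threshold appears in McDiarmid and Müller [11], and our noisy-location model is a form of smoothed analysis [12]. Our hardness proof uses the encoding of inequalities by perturbed disks from grid-tiling reductions [13].

Our pricing step also builds on known ideas. Linear programs serve as low-sensitivity proxies in [14], and selection among scores of unequal sensitivity is studied in [15]. Excluding bidders who could move the price is in the spirit of consensus estimates [16] and consensus with drop-outs [17]. The additive lower bounds are packing arguments [18].

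The main new ingredients are the refilling rule with its analysis, and the forty-site construction in Section 6.

## 3. PRELIMINARIES

### 3.1 Auction Model

There are $c$ channels and $n$ bidders at given points of the plane. Two bidders *conflict* if their distance is at most 2, and conflicting bidders cannot share a channel. Until Section 5, each bidder wants one channel. Her valuation $v_i$ and bid $b_i$ lie in a finite public set $\mathbb P\subset(0,1]$ that is listed in the input. If she wins at price $p$, her utility is $v_i-p$. Otherwise it is 0.

For $\gamma\ge0$, a set of bidders is *$\gamma$-separated* if all its pairwise distances exceed $2+\gamma$. A 0-separated set is called *independent*. Let $w_\gamma(A)$ be the largest size of a union of $c$ $\gamma$-separated subsets of $A$. Define
$$A_\rho=\{i:b_i\ge\rho\},\qquad OPT_\gamma=\max_{\rho\in\mathbb P}\rho\,w_\gamma(A_\rho).$$
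Then $OPT=OPT_0$ is the benchmark of [1]. We assume exact arithmetic and exact sampling of exponential random variables.

### 3.2 Solution Concepts and Tools

Two profiles are *neighbors* if one bidder is added, is removed, or changes her bid.

**Definition 1 (Private price).** The price $p$ is *$\epsilon$-differentially private* if $\Pr_{b}[p\in X]\le e^\epsilon\Pr_{b'}[p\in X]$ for all neighbors $b,b'$ and all sets $X$.

**Definition 2 (Universal truthfulness).** A mechanism is *universally truthful* if truthful bidding is a dominant strategy for every fixed outcome of its random choices.

We use four published results.

1. **Four Color Theorem [19].** Every planar graph is 4-colorable.
2. **Harris's inequality [20].** Increasing events $E_1,\dots,E_r$ of independent binary variables satisfy $\Pr[\bigcap_j E_j]\ge\prod_j\Pr[E_j]$.
3. **Mecke's formula [21].** Let objects $I$ arrive during $[0,1]$ by independent Poisson processes of rates $y_I$. Let $\mathcal H_t$ be the history strictly before time $t$. For $F\ge0$,
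$$E\sum_{\text{arrivals }(I,t)}F(I,\mathcal H_t)=\sum_Iy_I\int_0^1E[F(I,\mathcal H_t)]\,dt.$$
4. **Gap three-dimensional matching [22].** Call two triples in $[k]^3$ disjoint if they differ in every coordinate. For some $\zeta>0$, it is NP-hard to distinguish families with $k$ pairwise disjoint triples from families with at most $(1-\zeta)k$.

## 4. SPARE

### 4.1 Design Rationale

**(1) Payment selection.** The output size of an approximation algorithm may jump when one bid changes. We therefore score a price by a stable lower bound on the expected revenue at that price. Low prices have low sensitivity and receive less noise, which makes the loss independent of the range of prices. A bidder who could change the selected price is not served, which gives exact truthfulness.

**(2) Spectrum allocation.** We sample one independent set per channel from a linear program. A bidder who is sampled twice leaves an empty place on her second channel. If the places touching hers are empty too, any bidder sufficiently close to her can take it. At most six places touch a given one, so a constant fraction of the loss can be recovered.

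### 4.2 Design Details

Fix $\epsilon>0$ and $\delta,\eta\in(0,1/4]$, and put
$$\alpha=0.6339,\qquad\theta=\frac{\min\{\epsilon,\delta\}}4,\qquad\Lambda=\frac{20+4\ln(1/\delta)}{\min\{\epsilon,\delta\}}.$$

**Step 1: Grouping of Bidders**

Let $\ell=\lceil2/\delta\rceil$. For each *shift* $a\in\{0,\dots,\ell-1\}^2$, the *blocks* are the squares
$$[0,2\ell-2)^2+2a+2\ell z,\qquad z\in\mathbb Z^2.$$
Bidders in different blocks of one shift do not conflict. Each point lies in a block for a fraction $(1-1/\ell)^2\ge1-\delta$ of the shifts.

By comparing areas, an independent set within a block has at most $K=2\ell^2$ members. Divide each block into $H=\lceil6\ell/\eta\rceil^2$ equal square *cells*. Each cell has diameter less than $\eta/2$. Put $c_0=((H+K)/\delta)^2$.

**Step 2: Calculation of Scores**

Let $A$ be a set of bidders in one block, and let $\gamma\in\{0,\eta\}$. The following program has one variable for each $\gamma$-separated set $I\subseteq A$:
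$$LP_\gamma(A)=\max\Big\{\sum_I|I|\,y_I\ :\ y\ge0,\ \ \sum_Iy_I\le c,\ \ x_v:=\sum_{I\ni v}y_I\le1\ \ (v\in A)\Big\}.$$
The objective equals $\sum_vx_v$, and $LP_\gamma(A)\ge w_\gamma(A)$. Define
$$s(A)=\begin{cases}w_0(A)&\text{if }c\le c_0,\\(1-\delta)\max\{\alpha LP_0(A),\,LP_\eta(A)\}&\text{if }c>c_0.\end{cases}$$
For an arbitrary set $A$ of bidders, let $S(A)$ be the average over all shifts of $\sum_{\text{blocks }B}s(A\cap B)$.

**Property 1.** $0\le S(A\cup\{i\})-S(A)\le1$.

**Property 2.** $S(A)\ge(1-\delta)^2\max\{\alpha w_0(A),\,w_\eta(A)\}$.

For Property 1, note that adding a bidder keeps every solution feasible, while deleting $i$ from all sets of a solution loses at most 1. This holds for $w_0$ and for both programs, hence for $s$. Finally, $i$ lies in at most one block per shift.

For Property 2, restrict an optimal solution for $w_\gamma(A)$ to the blocks and average over the shifts.

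**Step 3: Price Selection**

Let $m=\lceil1/\delta\rceil$, and let $k^*$ be the least integer with $4^{-k^*}\le\min\mathbb P$. For $k=0,\dots,k^*$, *band* $k$ consists of the $3m$ prices
$$4^{-k}\frac r{4m},\qquad r=m+1,\dots,4m.$$
Write $k(\rho)$ for the band of a candidate price $\rho$. Consecutive candidates have ratio at least $m/(m+1)$. Thus every $\rho^*\in\mathbb P$ has a candidate in $[(1-\delta)\rho^*,\rho^*]$.

Independently draw a variable $L_k$ of density $e^{-|z|}/2$ for each band, and an exponential variable $G_\rho$ of mean 1 for each candidate. Set
$$Q(\rho)=\rho\,S(A_\rho),\qquad Z_\rho=\frac{2^{-k(\rho)}}\theta\big(L_{k(\rho)}+G_\rho\big),\qquad Y_\rho=Q(\rho)+Z_\rho.$$
Publish the candidate $p$ that maximizes $Y_\rho$. Ties have probability zero and are broken in a fixed order.

**Step 4: Tentative Allocation**

This step uses only the set $A_p$ and fresh randomness. Choose a uniformly random shift, and treat the set $A=A_p\cap B$ of each block $B$ separately.

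If $c\le c_0$, find an optimal allocation by enumeration. If $c>c_0$ and $|A|\le c$, give everyone a different channel. Otherwise, take the $\gamma$ that attains the maximum in $s(A)$ and an optimal solution $y$ of $LP_\gamma(A)$, and run Algorithm 1. Two members of an independent set *touch* if their distance is at most $2+\eta$.

> **Algorithm 1: Rounding with refilling**
>
> 1. Let the sets $I$ arrive during $[0,1]$ by independent Poisson processes of rates $y_I$.
> 2. A member of an arriving set is *repeated* if she belongs to an earlier arrival, and *new* otherwise. She is *open* if she and all members touching her are repeated.
> 3. In each arrival, choose a largest set of open members of which no two touch. Their places are the *vacancies* of that arrival.
> 4. Use only the first $c$ arrivals. Give channel $j$ to the new members of arrival $j$.
> 5. In each cell, match as many vacancies of used arrivals as possible to distinct unserved bidders of $A$ in that cell. A bidder matched to a vacancy of arrival $j$ receives channel $j$.

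Arrivals after the first $c$ matter only in the analysis and need not be generated.

**Step 5: Stability Test**

Bidder $i$ is *stable* if Step 3 returns the same price for every $b_i\in\mathbb P$, with the noise and the other bids fixed. Stable bidders receive their tentative channels, if any, and pay $p$ for them. All other bidders receive and pay nothing.

### 4.3 Analysis

We prove privacy, then truthfulness, then the revenue bound. Let $M_\rho$ be the event that
$$Y_\rho-4^{-k(\rho)}>Y_\pi+4^{-k(\pi)}\quad\text{for all candidates }\pi\ne\rho.$$
By Property 1, passing to a neighboring profile changes each $Q(\pi)$ by at most $\pi\le4^{-k(\pi)}$. On $M_\rho$, therefore, the given profile and all its neighbors select $\rho$, and every bidder is stable.

**Lemma 1.** $\Pr[M_\rho]\ge e^{-4\theta}\Pr[p=\rho]$.

*Proof.* Translate the noise by subtracting $\theta2^{-k}$ from every $L_k$ and adding $2\theta2^{-k(\rho)}$ to $G_\rho$. This raises $Y_\rho$ by $4^{-k(\rho)}$ and lowers every other $Y_\pi$ by $4^{-k(\pi)}$. So it maps the event that $\rho$ is the strict maximizer into $M_\rho$. It multiplies the joint density by at least $\exp(-\theta\sum_k2^{-k}-2\theta)\ge e^{-4\theta}$. □

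**Theorem 1.** *The price of SPARE is $\epsilon$-differentially private.*

*Proof.* For neighbors $b,b'$, we have $\Pr_{b'}[p=\rho]\ge\Pr_b[M_\rho]\ge e^{-\epsilon}\Pr_b[p=\rho]$. □

**Theorem 2.** *SPARE is universally truthful, individually rational and conflict-free. For fixed $\delta$ and $\eta$, it runs in polynomial time.*

*Proof.* Fix all randomness and the bids of everyone except $i$. Whether $i$ is stable does not depend on her bid.

- **Case 1: $i$ is not stable.** Her utility is 0 for every bid.
- **Case 2: $i$ is stable.** The price $p$ is fixed. All bids $b_i\ge p$ produce the same set $A_p$, and hence the same outcome. All bids below $p$ give her nothing. Truthful bidding selects the better of these two options.

No winner pays more than her bid, so the mechanism is individually rational.

For feasibility it suffices to consider one channel of Algorithm 1. Its new members are independent. A vacancy touches no new member and no other vacancy of its arrival, so it is more than $2+\eta$ away from each of them. A bidder who fills a vacancy is within $\eta/2$ of it. Hence all distances on the channel exceed 2.

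Each program has at most $(n+1)^K$ variables, and each enumeration has at most $(n+1)^{Kc_0}$ cases. There are $3m(k^*+1)$ candidates, and Step 5 recomputes their scores $n|\mathbb P|$ times. □

**Theorem 3.** *For every number of channels, all locations and all bids, the expected revenue of SPARE is at least*
$$(1-4\delta)\max\{\alpha\,OPT,\ OPT_\eta\}-\Lambda.$$

The proof rests on four lemmas.

**Lemma 2.** *The touching graph of an independent set is planar and has maximum degree at most 6.*

*Proof.* Draw the edges as segments. Their lengths lie in $(2,9/4]$. No vertex lies inside an edge, since that edge would be longer than 4. If two edges crossed, they would be the diagonals of a convex quadrilateral with all sides longer than 2. One of its angles is at least $\pi/2$, so one diagonal would exceed $2\sqrt2>9/4$. This proves planarity.

Let two edges of lengths $r,r'$ meet at angle $\phi$. Their other ends are more than 2 apart, so
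$$\cos\phi<1-\frac{4-(r-r')^2}{2rr'}\le1-\frac{4-1/16}{2(9/4)^2}=\frac{11}{18}<\cos\frac{2\pi}7.$$
Thus seven edges cannot meet at a vertex. □

In Algorithm 1, let $V$ be the total number of new members and vacancies over *all* arrivals in $[0,1]$.

**Lemma 3.** *If $\gamma=\eta$, then $E[V]=LP_\eta(A)$. If $\gamma=0$, then $E[V]\ge\alpha\,LP_0(A)$.*

*Proof.* If $\gamma=\eta$, no two members of an arrival touch. Every member is then new or gives a vacancy, so $E[V]=\sum_I|I|y_I$.

Let $\gamma=0$. Bidder $v$ occurs as a new member with probability $1-e^{-x_v}$. The function $(1-e^{-x})/x=\int_0^1e^{-tx}dt$ is convex. At $x=1$ it has value $1-1/e$ and derivative $-(1-2/e)$. Its tangent there gives
$$E[\#\text{new}]\ge\Big(1-\frac1e\Big)\sum_vx_v+\Big(1-\frac2e\Big)\sum_vx_v(1-x_v).\tag2$$

For $v\in I$, let $\Gamma_I(v)$ consist of $v$ and the members of $I$ that touch her. By Lemma 2, $|\Gamma_I(v)|\le7$.

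The event that $u$ belongs to an arrival before time $t$ has probability $1-e^{-tx_u}$. By concavity, this is at least $x_u(1-e^{-t})$. These events are increasing in the independent indicators "$I'$ has arrived before $t$". By Harris's inequality, the probability that all of $\Gamma_I(v)$ has appeared before $t$ is at least
$$(1-e^{-t})^7\prod_{u\in\Gamma_I(v)}x_u\ \ge\ (1-e^{-t})^7\Big(1-\sum_{u\in\Gamma_I(v)}(1-x_u)\Big).$$

The substitution $z=1-e^{-t}$ gives
$$J:=\int_0^1(1-e^{-t})^7dt=\sum_{j\ge8}\frac{(1-1/e)^j}j=0.0074\ldots$$
Each $u\in I$ lies in at most seven of the sets $\Gamma_I(v)$. Mecke's formula therefore yields
$$E[\#\text{open}]\ge J\sum_Iy_I\Big(|I|-7\sum_{u\in I}(1-x_u)\Big)=J\sum_vx_v-7J\sum_vx_v(1-x_v).\tag3$$

By Lemma 2 and the Four Color Theorem, at least a quarter of the open members of each arrival give vacancies. Add a quarter of (3) to (2). Since $7J/4<1-2/e$, we obtain
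$$E[V]\ge\Big(1-\frac1e+\frac J4\Big)\sum_vx_v\ge\alpha\,LP_0(A).\qquad\square$$

**Lemma 4.** *Given the price $p$, Step 4 serves at least $S(A_p)$ bidders in expectation.*

*Proof.* It suffices to show that a block with bidder set $A$ serves at least $s(A)$ bidders in expectation. This is clear if $c\le c_0$ or $|A|\le c$. In the remaining case, choosing $c$ singletons shows that both programs have value at least $c$.

Consider a cell $q$ containing $n_q$ bidders of $A$. Let $f_q$ and $t_q$ count its new members and vacancies in the used arrivals. Let $N_q$ count all arrivals that meet $q$. An independent set has at most one member in $q$. Hence $f_q+t_q\le N_q$, and $N_q$ is Poisson with mean $\sum_{v\in q}x_v\le\min\{n_q,c\}$. The number of bidders served in $q$ is
$$\min\{f_q+t_q,\ n_q\}\ge f_q+t_q-(N_q-n_q)_+.$$

The total number $N$ of arrivals is Poisson with mean at most $c$, and
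$$\sum_q(f_q+t_q)\ge V-K(N-c)_+.$$
A Poisson variable $X$ of mean $\mu$ satisfies $E(X-\mu)_+=\frac12E|X-\mu|\le\frac12\sqrt\mu$. So the expected number served is at least
$$E[V]-\tfrac12(H+K)\sqrt c\ \ge\ E[V]-\tfrac12\delta c,$$
where we used $c>c_0$. By Lemma 3, $E[V]\ge\alpha c\ge c/2$. The last expression is thus at least $(1-\delta)E[V]\ge s(A)$. □

**Lemma 5.** $E[Q(p)]\ge\max_\rho Q(\rho)-\Lambda$.

*Proof.* Let $\hat\rho$ maximize $Q$. Then $Q(p)\ge Q(\hat\rho)+Z_{\hat\rho}-\max_\rho Z_\rho$, and $E[Z_{\hat\rho}]\ge0$. Moreover,
$$\theta\max_\rho Z_\rho\le\ln(3m)+\sum_k2^{-k}\Big((L_k)_++\sum_{\rho:\,k(\rho)=k}\big(G_\rho-\ln(3m)\big)_+\Big).$$
Each outer bracket has expectation $\frac12+3m\cdot\frac1{3m}=\frac32$. Hence $E[\max_\rho Z_\rho]\le(3+\ln(3m))/\theta$. This is at most $\Lambda$, because $3m\le6/\delta$. □

*Proof of Theorem 3.* On $M_\rho$, the price is $\rho$ and all bidders are stable. These events are disjoint, and they are independent of the randomness in Step 4. Lemmas 4, 1 and 5 give
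$$E[\text{revenue}]\ge\sum_\rho\Pr[M_\rho]\,Q(\rho)\ge e^{-4\theta}E[Q(p)]\ge(1-\delta)\max_\rho Q(\rho)-\Lambda.$$
Each $\rho^*\in\mathbb P$ has a candidate $\rho\in[(1-\delta)\rho^*,\rho^*]$, and then $A_\rho\supseteq A_{\rho^*}$. By Properties 1 and 2,
$$\max_\rho Q(\rho)\ge(1-\delta)^3\max\{\alpha\,OPT,\,OPT_\eta\}.$$
Finally, $(1-\delta)^4\ge1-4\delta$. □

The guard distance can be removed from the benchmark when locations are noisy. Call a density $f$ on the plane *$\lambda$-log-Lipschitz* if $f(x)\le e^{\lambda\|x-x'\|}f(x')$ for all $x,x'$. An example is an arbitrary point perturbed by noise of density proportional to $e^{-\lambda\|z\|}$.

**Theorem 4.** *Fix the bids, and let the locations be independent with $\lambda$-log-Lipschitz densities. With $\eta=\min\{\delta/16,\ \delta^2/(8\lambda)\}$, the expected revenue of SPARE is at least $(1-6\delta)E[OPT]-\Lambda$.*

*Proof.* By Theorem 3, it suffices to show that $E[OPT_\eta]\ge(1-2\delta)E[OPT]$.

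Put $D=8/\delta$. Let $U$ be the union of a grid of squares with side $D-4$ and period $D$, translated uniformly at random. Let $\varphi$ dilate each square about its center by the factor $1+\eta$. It moves points by at most $\eta D\le\min\{1/2,\delta/\lambda\}$, so the dilated squares are at least 3 apart. Hence $\varphi$ is injective, and it maps independent subsets of $U$ to $\eta$-separated sets.

Let $X_i$ be the location of bidder $i$, with density $f_i$. Condition on $U$. Independently *mark* each bidder with $X_i\in U$ with probability $e^{-\delta}$, and put $X_i'=\varphi(X_i)$ if she is marked. The resulting sub-probability density of $X_i'$ at $\varphi(x)$ is
$$e^{-\delta}f_i(x)/(1+\eta)^2\le f_i(\varphi(x)).$$
If $i$ is unmarked, draw $X_i'$ independently from the normalized remainder of $f_i$. Then $X'$ has the same law as $X$.

Now condition on $X$ and take an optimal price and allocation for it. Each winner is marked with probability $(1-4/D)^2e^{-\delta}\ge1-2\delta$. At the locations $X'$, the marked winners of each channel are $\eta$-separated. This proves the required inequality. □

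## 5. EXTENSION TO MULTI-DEMAND BIDDERS WITH BUDGETS

Now bidder $i$ values every channel at $v_i$ and has a budget $B_i$. We assume that the auctioneer can verify budgets, so only bids are strategic. Neighboring profiles may also differ in the budget of the one bidder concerned.

### 5.1 Virtual Bidders

Following [1], at price $\rho\le b_i$ we replace bidder $i$ by $\min\{c,\lfloor B_i/\rho\rfloor\}$ virtual bidders at her location. They conflict with each other, so they receive different channels. Let $A_\rho$ be the set of all virtual bidders at price $\rho$, and define $OPT_\gamma$ as before.

### 5.2 Extended SPARE

Run Steps 1–4 on the virtual bidders, with every $Z_\rho$ multiplied by $c$. Apply Step 5 to the real bidders, charging $p$ per channel.

**Theorem 5.** *Extended SPARE has an $\epsilon$-differentially private price, respects budgets, and is conflict-free, individually rational and universally truthful in the bids. For fixed $\delta$ and $\eta$, its running time is polynomial in $c$ and the input size. Its expected revenue is at least*
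$$(1-4\delta)\max\{\alpha\,OPT,\ OPT_\eta\}-c\Lambda.$$

*Proof.* A change by one bidder adds or removes at most $c$ elements of each $A_\rho$. So $Q(\rho)$ changes by at most $c\,4^{-k(\rho)}$. Multiply the margins in the definition of $M_\rho$ by $c$. The proofs of Lemma 1 and Theorem 1 then apply unchanged.

At a fixed price, a bid affects $A_p$ only through whether it is at least $p$. Hence the proof of Theorem 2 applies. Bidder $i$ pays at most $p\lfloor B_i/p\rfloor\le B_i$.

Lemmas 2–4 are unchanged, and Lemma 5 holds with loss $c\Lambda$. Lowering the price still only enlarges $A_\rho$, so the proof of Theorem 3 gives the revenue bound. □

## 6. LOWER BOUNDS

### 6.1 The Multiplicative Loss

**Theorem 6.** *There is a constant $\kappa>0$ with the following property. Consider randomized polynomial-time mechanisms that allocate without conflicts and charge only winners, at most their bids. Unless NP = RP, no such mechanism guarantees expected revenue $(1-\kappa)OPT-C$ for a constant $C$ when $c$ is part of the input. This holds even if all bids equal 1.*

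*Proof.* We reduce from gap three-dimensional matching. Number the triples $\tau=1,\dots,T$, where we may assume $T\ge k$. Put $z_0(\tau)=\tau$, and let $z_1(\tau),z_2(\tau),z_3(\tau)\in[k]$ be the coordinates of $\tau$.

*Construction.* Let the *ring* $R_0$ be the set of lattice points on the boundary of $[0,11]\times[0,3]$. For $r=1,2,3$, let the ring $R_r$ be the set of lattice points on the boundary of $[3r-1,3r]\times[-1,1]$. The four rings contain $28+3\cdot4=40$ points, which we call *sites*. Two sites are at distance 1 exactly when they are consecutive on a ring.

For a site $g\in R_r$, define
$$d_r(g)=\big(\mathbf 1_{\text{bottom}}-\mathbf 1_{\text{top}},\ \ \mathbf 1_{\text{right}}-\mathbf 1_{\text{left}}\big),$$
where the indicators record which sides of $R_r$ contain $g$. Put $d_r(g)=0$ if $g\notin R_r$. The *label* of triple $\tau$ at $g$ is
$$a(g,\tau)=\sum_{r=0}^3z_r(\tau)\,d_r(g).$$
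A site on two rings has $d_0=(1,0)$ and $d_r=(0,\pm1)$. So every label has integer coordinates in $[-T,T]$, and it determines $z_r$ for each ring $R_r$ through its site.

Put $\sigma=1/(10T^2)$. For each site $g$ and each *distinct* label $a$ at $g$, place one bidder with bid 1 at
$$(2+\sigma/2)\,g+\sigma a.$$
Let $c=k$.

*Conflicts.* We have $\|\sigma a\|<0.15$. Hence bidders of one site conflict, and bidders of distinct sites that are not at distance 1 do not.

Consider a label $a$ at $g$ and a label $a'$ at $g+u$, where $u\in\{(1,0),(0,1)\}$. If $\langle a'-a,u\rangle\ge0$, the two bidders are more than 2 apart. Otherwise $\langle a'-a,u\rangle\le-1$, and their squared distance is at most
$$(2-\sigma/2)^2+(2T\sigma)^2<4.$$
On each side of $R_r$, the component of a label in the counterclockwise direction equals $z_r$. Therefore bidders at consecutive sites of $R_r$ are compatible exactly when $z_r$ does not decrease in that direction.

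*Independent sets of size 40.* Such a set has one bidder at every site. Each $z_r$ is nondecreasing around its ring, hence constant on it. The ring $R_0$ thus selects a triple $\tau$. The sites it shares with $R_r$ force the value on $R_r$ to be $z_r(\tau)$.

So the independent sets of size 40 are exactly the sets $I_\tau$ that use the label $a(g,\tau)$ at each site $g$. If two triples agree in coordinate $r$, their sets share the bidders at the corners of $R_r$. If the triples are disjoint, their sets are disjoint.

*The gap.* If there are $k$ disjoint triples, then $OPT=40k$. If there are at most $(1-\zeta)k$, every allocation has at most $40k-\zeta k$ winners.

Take $\kappa=\zeta/80$ and run the supposed mechanism. The shortfall $40k-\#\text{winners}$ is always nonnegative. In the first case, its expectation is at most $\zeta k/2+C$, which is at most $2\zeta k/3$ for large $k$. By Markov's inequality, the shortfall is below $\zeta k$ with probability at least $1/3$. In the second case it is never below $\zeta k$. Bounded $k$ can be handled by enumeration, so NP = RP. □

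### 6.2 The Additive Loss

**Theorem 7.** *Consider mechanisms that choose an $\epsilon$-differentially private price $p$ and sell only at $p$, to bidders who bid at least $p$. For suitable sets $\mathbb P$, the following hold even when all bidders are far apart.*

1. *If $\epsilon\le1/10$, a guarantee of $OPT/2-C$ requires $C=\Omega(1/\epsilon)$.*
2. *If $\epsilon\le1$ and $\delta\le1/100$, a guarantee of $(1-\delta)OPT-C$ requires $C=\Omega(\ln(1/\delta)/\epsilon)$.*

*Proof.* (1) Let $t=\lfloor1/(10\epsilon)\rfloor$. For each $\rho\in\{1,1/4,1/16\}$, consider $t$ bidders who all bid $\rho$. Let $\mu$ be the law of the price when $\rho=1$. Applying privacy $t$ times, the ratio of expected revenue to $OPT$ on profile $\rho$ is at most
$$e^{1/10}E_\mu\big[(p/\rho)\mathbf 1_{p\le\rho}\big].$$
For every $p$, the three integrands sum to at most $21/16$. So one ratio is at most $7e^{1/10}/16<0.49$. As $OPT\ge t/16$, we get $C\ge t/1600$.

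(2) Let $M=\lfloor1/(8\delta)\rfloor-1\ge11$ and $h=\lfloor\ln(M/2)/\epsilon\rfloor\ge1$. Put $\rho_j=M/(M+j)$ for $0\le j\le M$. Take $hM$ bids equal to 1 and $h$ bids equal to each of $\rho_1,\dots,\rho_M$. No price earns more than $hM$. Some interval $(\rho_{j+1},\rho_j]$ contains the price with probability at most $1/M$.

Raise the $h$ bids at $\rho_{j+1}$ to $\rho_j$. Now $OPT=hM+h\rho_j\ge hM+h/2$, while prices outside the interval still earn at most $hM$. The interval has probability at most $e^{\epsilon h}/M\le1/2$. So the expected revenue is at most $OPT-h/4$. Since $\delta\,OPT\le\delta h(M+1)\le h/8$, we get $C\ge h/8$. □

## 7. CONCLUSION

For an unrestricted number of channels, SPARE raises the revenue factor of DEAR from $1/7$ to more than $1-1/e$. It keeps the price differentially private, makes truthfulness exact, and removes the dependence of the additive loss on the market size. Factors near 1 are attainable against a benchmark with a guard distance, or with log-Lipschitz random locations. They are not attainable in the worst case unless NP = RP. The best worst-case factor, between $0.633$ and $1-\kappa$, remains open.
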